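\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dK}{d_{\mathrm K}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Div}{div}

\title{How Many Particles Does Adaptive\\ Stein Variational Gradient Descent Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Stein Variational Gradient Descent (Ad-SVGD) tunes its kernel by gradient ascent on the kernelized Stein discrepancy (KSD), and has been observed to reduce variance collapse. Its original analysis concerns the mean-field limit and assumes that the ascent tracks a global maximizer. We analyze the discrete-time algorithm with $M$ particles in dimension $d$ without this assumption. Suppose that the potential has a bounded Hessian, the initial density ratio is bounded, the steps are polynomially small, and the kernel is a mixture of finitely many normalized, translation-invariant $C^2$ kernels. Then, over a sufficiently long run, the time-averaged squared KSD of \emph{every} base kernel is $O(d/M)$, however many base kernels there are. A family of smooth product kernels with one bandwidth per coordinate costs a logarithmic factor. For well-conditioned Gaussian and product targets, this controls every one-dimensional marginal.

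Conversely, for the standard Gaussian target we bound the variance that \emph{any} selection rule can create. For mixtures of one-dimensional bilinear-plus-Mat\'ern kernels and stable step sizes, the total is at most $4M$. For this family and an underdispersed start, order $d$ particles are therefore necessary for every rule and sufficient for Ad-SVGD. We prove a related obstruction for product Laplace kernels whose inverse bandwidths have a bounded sum.
\end{abstract}

\section{Introduction}

Stein Variational Gradient Descent (SVGD) \cite{LW16} approximates a distribution $\pi\propto e^{-V}$ on $\R^d$ by $M$ particles that interact through a kernel. In high dimension the particles often spread far less than the target, an effect known as variance collapse \cite{Zhuo,Ba}. Melcher, Weissmann, Wilson and Zech \cite{MWWZ} asked how much of this can be repaired by the choice of kernel alone. Their method, Ad-SVGD, interleaves particle updates with gradient ascent on the kernelized Stein discrepancy (KSD), and it recovers marginal variances well in their experiments.

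Two questions remained. The first is whether the algorithm that is actually run has a guarantee. The analysis in \cite{MWWZ} uses infinitely many particles, and its Assumption~4 postulates that the gap between the selected and the maximal KSD vanishes. The second is whether kernel selection removes the dependence of $M$ on $d$. We answer both for explicit kernel families. Gradient ascent works without tracking a maximizer, and on well-conditioned Gaussian and product targets it recovers each marginal, on average over the run, with order $d$ particles. In a setting where our upper and lower bounds meet, no selection rule succeeds with fewer, even if it knows the target and runs for arbitrarily long.

\subsection{Related work.}

For a fixed kernel, the first finite-particle rate is due to Shi and Mackey \cite{SM}. Banerjee, Balasubramanian and Ghosal \cite{BBG} obtained a time-averaged squared KSD of order $1/M$ by following the entropy of the joint law of the particles. Liu, Ghosh, Lu and Nowicki \cite{LGLN} proved the bound $O(d/M)$ in discrete time, under assumptions that include Gaussian targets. These are the results closest to our upper bound, and we use the divergence identity of \cite{BBG}. Applied to a fixed uniform mixture of $D$ kernels, they bound the squared KSD of an individual component by $O(Dd/M)$. We remove the factor $D$ by letting the weights adapt. Other recent finite-particle results treat regularized dynamics \cite{HBBG}, propagation of chaos \cite{BBK}, and kernels constructed from the target \cite{TdH}.

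Learning mixture weights from the KSD was proposed in \cite{Ai}. Dogariu and Bruna \cite{DB} compare a sampler that learns directions with mean-field SVGD for fixed kernels. Variance collapse was studied by Zhuo et al.\ \cite{Zhuo} and by Ba et al.\ \cite{Ba}, who compute equilibrium variances for radial kernels under structural assumptions on the equilibrium. For the linear kernel, fixed points of full affine rank match the mean and covariance of a Gaussian, which requires $M>d$ \cite{LW18}. Our lower bounds concern nonlinear, anisotropic kernels that may change arbitrarily at every step, and they do not assume convergence.

Several tools come from elsewhere. Our pathwise form of the entropy argument is a change of variables in the manner of Jarzynski \cite{Jar}. Gradient ascent in square-root coordinates is known to mimic exponential weights \cite{AW}, whose regret bound is classical \cite{Sor}. Bilinear-plus-Mat\'ern kernels appear in \cite{KBGM,BBG}, and the representation of the Laplace kernel by random partitions is a variant of random binning \cite{RR}.

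\subsection{Contributions.}

\begin{enumerate}
\item[(i)] {\bf A guarantee for gradient ascent.} Under Assumptions~\ref{ass:target}--\ref{ass:kernel}, discrete-time Ad-SVGD attains the time-averaged rate $O(d/M)$ for all base kernels of a mixture at once, in polynomially many iterations. For product kernels the same holds up to a logarithm (Theorem~\ref{thm:upper}). For well-conditioned Gaussian and product targets, we deduce a bound on each marginal in Kolmogorov distance (Corollary~\ref{cor:marginals}).
\item[(ii)] {\bf A limit for every selection rule.} For the standard Gaussian target and stable steps, we bound the variance created by an arbitrary sequence of kernels. We treat Mat\'ern-based families (Theorem~\ref{thm:budget}) and the product Laplace kernels used in \cite{MWWZ}, with a bounded sum of inverse bandwidths (Theorem~\ref{thm:laplace}).
\item[(iii)] {\bf A sharp threshold.} For the standard Gaussian target, an underdispersed start and mixtures of bilinear-plus-Mat\'ern kernels, the two bounds match up to constants. Order $d$ particles are necessary and sufficient for accurate marginals (Theorem~\ref{thm:threshold}).
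\end{enumerate}

\section{Mathematical background}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the order on symmetric matrices. The letters $c,C$ denote positive absolute constants that may change from line to line. The Kolmogorov distance between laws on $\R$ is $\dK$. A configuration $X=(X^1,\dots,X^M)$ is an $M\times d$ matrix with empirical measure $\mu_X$, and we set
\[
\bar V(X)=\frac1M\sum_iV(X^i),\qquad G(X)=\frac1M\sum_i|\nabla V(X^i)|^2 .
\]

\subsection{Kernelized Stein discrepancy.}

Let $k$ be a positive definite $C^2$ kernel with reproducing kernel Hilbert space (RKHS) $\cH_0$, and let $\cH=\cH_0^d$. The KSD \cite{CSG,LLJ} of a configuration is
\[
\KSD_k(X)=\sup_{\|g\|_{\cH}\le1}\Big|\int(\nabla\cdot g-\nabla V\cdot g)\dd\mu_X\Big|=\|\psi\|_{\cH},
\qquad
\psi=\int\big(\nabla_2k(\cdot,y)-k(\cdot,y)\nabla V(y)\big)\dd\mu_X(y).
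\]
Equivalently, $\KSD_k^2(X)=M^{-2}\sum_{i,j}u^k(X^i,X^j)$, where
\begin{equation}\label{eq:stein}
u^k(x,y)=k\,\nabla V(x)\cdot\nabla V(y)-\nabla V(y)\cdot\nabla_1k-\nabla V(x)\cdot\nabla_2k+\Tr\nabla_1\nabla_2k .
\end{equation}
In particular, $\KSD_k^2$ is linear in $k$.

\subsection{Particle dynamics.}

One SVGD step maps $X$ to $X+\gamma F_k(X)$, where
\[
F_k(X)^i=\psi(X^i)=\frac1M\sum_j\big(\nabla_2k(X^i,X^j)-k(X^i,X^j)\nabla V(X^j)\big).
\]
The divergence of a vector field $F$ relative to $\pi^{\otimes M}$ is
$\Div_\pi F=\sum_i\big(\nabla_{X^i}\cdot F^i-\nabla V(X^i)\cdot F^i\big)$.

\section{Kernel families and the adaptive algorithm}

Fix base kernels $\kappa_1,\dots,\kappa_D$. For a probability vector $a\in\R^D$, define
\[
b_a=\sum_{l=1}^Da_l\kappa_l,\qquad k_a=f(b_a).
\]
We consider the \emph{mixture family} $f(t)=t$ and the \emph{product family} $f(t)=e^{t-1}$. Our main example is built from unit vectors $u_l$ and the Mat\'ern profile:
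\begin{equation}\label{eq:ridge}
\kappa_l(x,y)=\kappa\big(u_l\cdot(x-y)\big),\qquad \kappa(t)=(1+|t|)e^{-|t|}.
\end{equation}
The RKHS of $\kappa$ is the Sobolev space $H^2(\R)$, with $\|g\|_\kappa^2=\frac14\int(g^2+2g'^2+g''^2)$. For the coordinate directions, the product family reads
\[
k_a(x,y)=\prod_{l=1}^d\exp\Big(-\frac{1-\kappa(x_l-y_l)}{h_l}\Big),\qquad h_l=1/a_l .
\]
These are the product kernels of \cite{MWWZ} with $|t|^p$ replaced by $1-\kappa(t)$ and with $\sum_l1/h_l=1$.

We parameterize the weights by $a_l(\theta)=\theta_l^2/|\theta|^2$ and write $Q(X,a)=\KSD^2_{k_a}(X)$. The initial particles are drawn independently from a law $\mu_0$. Independently of them, $\theta_{-1}$ is drawn uniformly from $[1,2]^D$. For $n=0,\dots,N-1$, Ad-SVGD sets
\begin{equation}\label{eq:alg}
\begin{aligned}
\theta_n&=\theta_{n-1}+\gamma\,\nabla_\theta Q\big(X_n,a(\theta)\big)\big|_{\theta=\theta_{n-1}},\\
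X_{n+1}&=X_n+\gamma\,F_{k_{a(\theta_n)}}(X_n).
\end{aligned}
\end{equation}
This is Algorithm~1 of \cite{MWWZ} with one ascent step per iteration and equal step sizes. We call $T=N\gamma$ the time horizon.

\section{Convergence analysis}

We use the following assumptions on the target, the initialization and the base kernels.

\begin{assumption}\label{ass:target}
The potential $V$ is $C^2$, $e^{-V}$ is integrable, $\inf V=0$, and $\|\nabla^2V\|\le L$ for some $L\ge1$.
\end{assumption}

\begin{assumption}\label{ass:init}
There are finite $H,E$ such that $\mu_0\le e^H\pi$ and $\int V\dd\mu_0\le E$.
\end{assumption}

\begin{assumption}\label{ass:kernel}
Each base kernel is positive definite, $C^2$ and translation invariant, with $\kappa_l(0)=1$ and $-\Delta\kappa_l(0)\le1$.
\end{assumption}

Assumption~\ref{ass:target} implies $|\nabla V|^2\le2LV$. If also $\nabla^2V\succeq\lambda I$ with $\lambda>0$, the Gaussian with covariance $L^{-1}I$ centered at the mode satisfies Assumption~\ref{ass:init} with $H=\frac d2\log(L/\lambda)$ and $E=d/2$. Assumption~\ref{ass:kernel} holds for \eqref{eq:ridge}. It also holds for any finite set of Gaussian product kernels with $\sum_m1/h_m\le1/2$.

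\subsection{Estimates for a single kernel.}

Part (iii) of the next lemma comes from the identity of \cite{BBG}. Growth bounds like (iv) also appear in \cite{BBG,LGLN}.

\begin{lemma}\label{lem:fixed}
Suppose Assumption~\ref{ass:target} holds. Let $k$ be positive definite, $C^2$ and translation invariant, with $k(0)=1$ and $\beta=-\Delta k(0)$. Then
\begin{enumerate}
\item[(i)] $\KSD_k^2\le G+\beta$.
\end{enumerate}
If $\beta\le1$, then also
\begin{enumerate}
\item[(ii)] $|F_k|^2\le M(G+1)$ and $\|\nabla F_k\|\le2\sqrt G+L+2$;
\item[(iii)] $\Div_\pi F_k\ge M\,\KSD_k^2-Ld-1$;
\item[(iv)] $\bar V(X+\gamma F_k(X))\le\bar V(X)+\gamma/2$ for $0\le\gamma\le1/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\nabla k(0)=0$, the integrand defining $\psi$ has squared norm $u^k(y,y)=|\nabla V(y)|^2+\beta$. Jensen's inequality gives (i).

The first bound in (ii) follows from $|\psi(x)|\le\|\psi\|_{\cH}$. By Bochner's theorem, $|k|$, $|\nabla k|$ and $\|\nabla^2k\|$ are at most one. The $(i,j)$ block of $\nabla F_k$ therefore has norm at most
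\[
\delta_{ij}(\sqrt G+1)+\frac{|\nabla V(X^j)|+L+1}{M}.
\]
The $M\times M$ matrix of these numbers has norm at most $2\sqrt G+L+2$.

For (iii), differentiate $F_k^i$ in $X^i$, treating the summand $j=i$ separately, and compare with \eqref{eq:stein}. This gives
\[
\Div_\pi F_k=\frac1M\sum_{i,j}u^k(X^i,X^j)-\beta-\frac1M\sum_i\Delta V(X^i).
\]

For (iv), write $\psi=r-w$ with $r=\int\nabla_2k(\cdot,y)\dd\mu_X(y)$, so that $\|r\|_{\cH}\le1$. By Taylor's formula and the reproducing property, the increment of $\bar V$ is at most
\[
\gamma\langle w,r-w\rangle_{\cH}+\frac\gamma2\|r-w\|_{\cH}^2=\frac\gamma2\big(\|r\|_{\cH}^2-\|w\|_{\cH}^2\big)\le\frac\gamma2. \qedhere
\]
\end{proof}

\subsection{Convergence analysis of Ad-SVGD.}

Since the kernel depends on the whole history of the particles, the fixed-kernel entropy argument does not apply to their law. We work with the pair $(X,\theta)$ instead. Up to an error of order $d$, a particle step expands volume relative to $\pi^{\otimes M}$ at rate $MQ$, while a parameter step can contract volume only at a much smaller rate. This forces the KSD of the selected kernel to be small on average. A base kernel with a much larger average KSD would then see its weight grow beyond one.

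Write $f(t)=\sum_jf_jt^j$. For a mixture of $C^2$ kernels, and for a product family under Assumption~\ref{ass:kernel}, the series $k_a=\sum_jf_jb_a^j$ converges in $C^2$. Hence
\begin{equation}\label{eq:series}
Q(X,a)=\sum_{j\ge0}f_j\sum_{l_1,\dots,l_j}a_{l_1}\cdots a_{l_j}\,\KSD^2_{\kappa_{l_1}\cdots\kappa_{l_j}}(X).
\end{equation}
All coefficients of this power series are nonnegative. Its partial derivatives in $a$ therefore satisfy
\begin{equation}\label{eq:positive}
Q_l\ge f_1\KSD^2_{\kappa_l}\ge e^{-1}\KSD^2_{\kappa_l},\qquad Q_{lm}\ge0 .
\end{equation}
We set $Q^{(1)}=\sum_la_lQ_l$ and $Q^{(2)}=\sum_{l,m}a_la_mQ_{lm}$. The core estimate is stated separately because we will use it twice.

\begin{proposition}\label{prop:core}
Consider a mixture of $C^2$ kernels, or a product family under Assumption~\ref{ass:kernel}. Suppose Assumptions~\ref{ass:target} and~\ref{ass:init} hold. Let $J,c_*\ge1$ and $P\ge Md+D+L+T$ satisfy $M\ge12J^2$ and $\gamma\le cP^{-4}$. Let $\cX_0\subset\cX$ be closed sets of configurations with the following properties, for all weights $a$:
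\begin{enumerate}
\item[(a)] any $N$ SVGD steps of size $\gamma$ with kernels from the family, started in $\cX_0$, stay in $\cX$;
\item[(b)] within distance one of $\cX$, the quantities $|F_{k_a}|$, $\|\nabla F_{k_a}\|$, $Q_l$ and $Q_{lm}$ are at most $P$;
\item[(c)] $\Div_\pi F_{k_a}\ge MQ-c_*$ on $\cX$;
\item[(d)] $Q^{(1)}\le JQ+1/M$ and $Q^{(2)}\le J^2Q+1/M$ on $\cX$.
\end{enumerate}
Then, for $\delta\in(0,1)$, with probability at least $\mathbb P(X_0\in\cX_0)-\delta$, the iterates \eqref{eq:alg} satisfy
\[
\max_{l\le D}\frac1N\sum_{n<N}\KSD^2_{\kappa_l}(X_n)\le C\Big(\frac{Jc_*}{M}+\frac{JH+D\log(2D)+\log(1/\delta)}{T}\Big).
\]
\end{proposition}

\begin{proof}
We work on the event $X_0\in\cX_0$.

\emph{Step 1: derivatives in $\theta$.} Direct computation gives
\[
\partial_{\theta_m}a_l=\frac{2\theta_m(\delta_{lm}-a_l)}{|\theta|^2},\qquad
\nabla a_l\cdot\nabla a_m=\frac{4a_l(\delta_{lm}-a_m)}{|\theta|^2},\qquad
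\Delta a_l=\frac{2-2Da_l}{|\theta|^2}.
\]
By the chain rule,
\begin{align}
\partial_{\theta_l}Q&=\frac{2\theta_l}{|\theta|^2}\big(Q_l-Q^{(1)}\big),\label{eq:grad}\\
|\theta|^2\Delta_\theta Q&=4\sum_la_lQ_{ll}+2\sum_lQ_l-4Q^{(2)}-2DQ^{(1)}.\label{eq:lap}
\end{align}
The vector $a$ is the coordinatewise square of $\theta/|\theta|$. For $|\theta|\ge1/2$, its first and second derivatives in a unit direction thus have $\ell^1$ norm at most $C$. By (b), $|\nabla_\theta Q|$ and $\|\nabla^2_\theta Q\|$ are at most $CP$ there. Since $\theta\cdot\nabla_\theta Q=0$, each update increases $|\theta|^2$ by an amount in $[0,C\gamma^2P^2]$. The total increase is at most one, so
\begin{equation}\label{eq:shell}
D\le|\theta_n|^2\le5D\qquad(-1\le n<N).
\end{equation}
Combining \eqref{eq:positive}, \eqref{eq:lap}, \eqref{eq:shell} and (d), we obtain along the run
\begin{equation}\label{eq:laplow}
\Delta_\theta Q\ge-6J^2Q-6/M\ge-\tfrac12MQ-c_* .
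\end{equation}

\emph{Step 2: change of variables.} For fixed $a$, the particle step is injective on $\cX$. Indeed, if $X,Y\in\cX$ have the same image, then $|X-Y|\le2\gamma P\le1$. So (b) holds on the segment joining them and gives $|X-Y|\le\gamma P|X-Y|$, whence $X=Y$. In the same way, for fixed $X\in\cX$, the parameter step is injective on $\{|\theta|\ge1\}$.

Let $\mathcal S$ be either half of \eqref{eq:alg}, viewed as a map of $(X,\theta)$. Let $j_{\mathcal S}>0$ be its Jacobian determinant in the variable that it changes. Fubini's theorem and a change of variables give
\begin{equation}\label{eq:cov}
\int_{\cX\times\{|\theta|\ge1\}}(g\circ\mathcal S)\,j_{\mathcal S}\le\int g\qquad\text{for all measurable }g\ge0 .
\end{equation}
Let $\mathcal J$ be the product of the $2N$ determinants along the run, and put
\[
\Xi=\log\mathcal J-M\bar V(X_N)+M\bar V(X_0).
\]
Apply \eqref{eq:cov} repeatedly, starting from $g(X,\theta)=\pi^{\otimes M}(X)\mathbf 1\{|\theta|^2\le5D\}$, whose integral is at most $e^{3D}$. The initial density is at most $e^{MH}\pi^{\otimes M}(X_0)\mathbf 1_{[1,2]^D}(\theta_{-1})$. Therefore
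\[
\E\big[\mathbf 1_{\cX_0}(X_0)\,e^{\Xi}\big]\le e^{MH}\int_{\cX_0\times[1,2]^D}\pi^{\otimes M}(X_N)\,\mathcal J\le e^{MH+3D}.
\]
By Markov's inequality, outside a further event of probability $\delta$,
\begin{equation}\label{eq:xiup}
\Xi\le MH+3D+\log(1/\delta).
\end{equation}

\emph{Step 3: the selected kernel.} Let $q_n=Q(X_n,a(\theta_{n-1}))$. For an $m\times m$ matrix $Y$ with $\|Y\|\le1/2$, summing over eigenvalues gives $\log\det(I+Y)\ge\Tr Y-m\|Y\|^2$. By \eqref{eq:laplow}, the $n$-th parameter step thus contributes at least
\[
-\gamma\big(\tfrac12Mq_n+c_*\big)-C\gamma^2P^3
\]
to $\Xi$. That step changes $Q$ by at most $C\gamma P^2$. By (b), (c) and Taylor's formula for $V$, the following particle step contributes at least $\gamma(Mq_n-c_*)-C\gamma^2P^3$. The remainders add up to at most $C\gamma TP^3\le1$. Hence $\Xi\ge\frac M2\sum_n\gamma q_n-2c_*T-1$, and \eqref{eq:xiup} yields
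\begin{equation}\label{eq:selected}
\frac1N\sum_{n<N}q_n\le\frac{4c_*}M+\frac{2H}T+\frac{2(3D+1+\log(1/\delta))}{MT}.
\end{equation}

\emph{Step 4: every base kernel.} Fix $l$, and evaluate $Q_l$ and $Q^{(1)}$ at $(X_n,a(\theta_{n-1}))$. By \eqref{eq:grad},
\[
\theta_{n,l}=\theta_{n-1,l}(1+y_n),\qquad y_n=\frac{2\gamma}{|\theta_{n-1}|^2}\big(Q_l-Q^{(1)}\big).
\]
Here $|y_n|\le1/2$ and $\sum_ny_n^2\le1$. This coordinate of $\theta$ starts at a value of at least $1$ and never exceeds $\sqrt{5D}$. Since $\log(1+y)\ge y-y^2$, we get $\sum_ny_n\le1+\frac12\log(5D)$. Both $Q_l$ and $Q^{(1)}$ are nonnegative, so \eqref{eq:shell} and (d) give
\[
\frac1N\sum_{n<N}Q_l\le\frac5N\sum_{n<N}\Big(Jq_n+\frac1M\Big)+\frac{CD\log(2D)}T .
\]
The claim follows from \eqref{eq:positive}, \eqref{eq:selected} and $J\le M$.
\end{proof}

We can now state the main guarantee.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{ass:target}--\ref{ass:kernel} hold. Let $T\ge1$, $\delta\in(0,1/2)$ and $Z=M+d+D+L+T+E/\delta$. Put $J=1$ for the mixture family and $J=\lceil C\log Z\rceil$ for the product family. If $M\ge12J^2$, $N\ge CTZ^8$ and $\gamma=T/N$, then with probability at least $1-2\delta$ the iterates \eqref{eq:alg} satisfy
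\begin{equation}\label{eq:main}
\max_{l\le D}\frac1N\sum_{n<N}\KSD^2_{\kappa_l}(X_n)\le C\Big(\frac{JLd}{M}+\frac{JH+D\log(2D)+\log(1/\delta)}{T}\Big).
\end{equation}
For the mixture family, the left-hand side equals $\max_a\frac1N\sum_{n<N}\KSD^2_{k_a}(X_n)$.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:core} with
\[
\cX_0=\{\bar V\le E/\delta\},\qquad \cX=\{\bar V\le E/\delta+T\},\qquad P=CZ^2,\qquad c_*=Ld+1 .
\]
Markov's inequality gives $\mathbb P(X_0\in\cX_0)\ge1-\delta$. Since $f(1)=f'(1)=1$, every $k_a$ satisfies $k_a(0)=1$ and $-\Delta k_a(0)\le1$. Parts (iv) and (iii) of Lemma~\ref{lem:fixed} give (a) and (c).

On $\cX$ we have $G\le2L\bar V\le Z^2$, and within distance one of $\cX$ we have $G\le4Z^2$. A product of $j$ base kernels has $\beta\le j$, so its squared KSD is at most $G+j$. By \eqref{eq:series}, $Q_l$ and $Q_{lm}$ are at most $C(G+1)$. Together with Lemma~\ref{lem:fixed}(ii), this gives (b).

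For mixtures, (d) holds because $Q^{(1)}=Q$ and $Q^{(2)}=0$. For products, $Q^{(1)}$ and $Q^{(2)}$ arise by multiplying the $j$-th term of \eqref{eq:series} by $j$ and $j(j-1)$. The terms with $j\le J$ contribute at most $JQ$ and $J^2Q$. The others contribute at most
\[
\sum_{j>J}\frac{j^2(G+j)}{e\,j!}\le CZ^22^{-J}\le\frac1M .
\]
The last assertion of the theorem follows from linearity in $a$.
\end{proof}

For $\pi=\cN(0,I_d)$, independent exact samples have expected squared KSD $(d+\beta)/M$. Over a long run, Ad-SVGD attains this order for the entire mixture family. The number $D$ of base kernels affects the running time but not the number of particles.

\begin{remark}\label{rem:order}
The maximum in \eqref{eq:main} cannot be moved inside the average. Take $D=6^M$, $\omega_l=4Zl$ and the mixture family of
\[
\kappa_l(z)=1-\omega_l^{-2}+\omega_l^{-2}\cos(\omega_lz_1).
\]
By Dirichlet's approximation theorem, every configuration admits an $l\le D$ with $\cos(\omega_lX^i_1)\ge1/2$ for all $i$. Testing with $e_1\sin(\omega_lx_1)/\omega_l$ shows that $\max_l\KSD_{\kappa_l}\ge1/4$ throughout $\cX$. When $M$ and $T$ are large enough to make \eqref{eq:selected} small, the selected kernel is thus far from a maximizer at most iterations, and \eqref{eq:main} holds nevertheless.
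\end{remark}

\subsection{From the KSD to marginals.}

Say that a unit vector $u$ \emph{splits} $\pi$ if there are $w\in\R^d$ and $U:\R\to\R$ with
\[
w\cdot u=1,\qquad w\cdot\nabla V(x)=U'(u\cdot x)\quad\text{for all }x .
\]
Coordinate directions split product targets, with $w=u$. Every direction splits a Gaussian with covariance $\Sigma_\pi$, with $w=\Sigma_\pi u/(u\cdot\Sigma_\pi u)$. We write $\mu^u$ for the law of $u\cdot x$ under $\mu$.

\begin{lemma}\label{lem:kolm}
Suppose $\lambda I\preceq\nabla^2V\preceq LI$ with $\lambda>0$, and let $u$ split $\pi$. Then, for $k(x,y)=\kappa(u\cdot(x-y))$ and every $X$,
\[
\dK(\mu_X^u,\pi^u)^3\le C_{\lambda,L}\,\KSD_k^2(X),
\]
where $C_{\lambda,L}$ depends only on $\lambda$ and $L$.
\end{lemma}

\begin{proof}
For $y\perp u$, the difference $V(y+tw)-U(t)$ does not depend on $t$. Hence $\pi^u\propto e^{-U}$. Differentiating the definition gives $w=U''(\nabla^2V)^{-1}u$. Since $w\cdot u=1$, it follows that $\lambda\le U''\le L$ and $|w|\le L/\lambda$. In particular, the density of $\pi^u$ is at most $\sqrt L$. After a translation we may assume $U'(0)=0$.

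Let $\eta\in(0,1]$, and let $\varphi$ fall linearly from one to zero on an interval of length $\eta$ and be constant on either side. Put $\varphi_0=\varphi-\int\varphi\dd\pi^u$ and
\[
g(t)=e^{U(t)}\int_{-\infty}^t\varphi_0e^{-U}=-e^{U(t)}\int_t^\infty\varphi_0e^{-U},
\]
so that $g'-U'g=\varphi_0$. For $s,t$ of the same sign we have $U(t+s)-U(t)\ge\lambda ts+\lambda s^2/2$. Therefore $|g(t)|\le\min\{2/\sqrt\lambda,1/(\lambda|t|)\}$. Thus $\int g^2\le C_{\lambda,L}$, and $v=g'$ is bounded.

Almost everywhere, $v'-U'v=U''g+\varphi'$. Since $v$ is bounded, it is given by the same two integral formulas with $U''g+\varphi'$ in place of $\varphi_0$. These show that $v(t)=O(t^{-2})$ as $|t|\to\infty$. We may therefore integrate by parts without boundary terms:
\[
\int v'^2+\int(U'^2+U'')v^2=\int(v'-U'v)^2\le2L^2\int g^2+\frac2\eta .
\]
Consequently $\|g\|_\kappa\le C_{\lambda,L}\eta^{-1/2}$.

The field $x\mapsto w\,g(u\cdot x)$ has $\cH$-norm at most $|w|\,\|g\|_\kappa$, and the Stein operator maps it to $\varphi_0(u\cdot x)$. Bounding the indicator of a half-line above and below by functions $\varphi$ gives
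\[
\dK(\mu_X^u,\pi^u)\le C_{\lambda,L}\big(\eta^{-1/2}\KSD_k(X)+\eta\big).
\]
Optimizing over $\eta$ proves the claim if $\KSD_k(X)\le1$, and otherwise it is trivial.
\end{proof}

\begin{corollary}\label{cor:marginals}
In the setting of Theorem~\ref{thm:upper}, suppose that $\nabla^2V\succeq\lambda I$ with $\lambda>0$. Let the base kernels be \eqref{eq:ridge}, with directions $u_l$ that split $\pi$. Then, with probability at least $1-2\delta$,
\[
\max_{l\le D}\frac1N\sum_{n<N}\dK\big(\mu_{X_n}^{u_l},\pi^{u_l}\big)\le C_{\lambda,L}\Big(\frac{Jd}{M}+\frac{JH+D\log(2D)+\log(1/\delta)}{T}\Big)^{1/3}.
\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:upper}, Lemma~\ref{lem:kolm} and Jensen's inequality.
\end{proof}

Fix $\lambda,L,\delta$, and let $H,E=O(d)$. With mixtures, $O(d\varepsilon^{-3})$ particles give average error $\varepsilon$ for each member of any prescribed finite set of linear functionals of a Gaussian posterior. With one bandwidth per coordinate, $M$ and $T$ of order $d\varepsilon^{-3}\log(2d/\varepsilon)$ suffice for each coordinate marginal of a Gaussian or product target.

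\section{Limits of kernel selection}

We now take $\pi=\cN(0,I_d)$ and consider an arbitrary run $X_{n+1}=X_n+\gamma_nF_{k_n}(X_n)$. The variance bounds below hold for every sequence of kernels from the stated class, so they cover all selection rules. Define
\[
(K_n)_{ij}=k_n(X_n^i,X_n^j),\qquad R_n^i=\sum_j\nabla_2k_n(X_n^i,X_n^j),\qquad W_n=I-\frac{\gamma_n}MK_n .
\]
The update becomes
\begin{equation}\label{eq:linear}
X_{n+1}=W_nX_n+\frac{\gamma_n}MR_n .
\end{equation}
We call the run \emph{stable} if $0\le\gamma_n\le1/2$ and $\gamma_n\|K_n\|\le M$ for all $n$. The second condition follows from the first for kernels bounded by one. In a stable run, $0\preceq W_n\preceq I$.

Let $S_n=X_nX_n^\top/M$. Its trace is the second moment $\int|x|^2\dd\mu_{X_n}$. This bounds the total variance of the particles, whose correct value is $d$.

\subsection{Smooth kernels.}

\begin{lemma}\label{lem:budget}
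Consider a stable run with $C^2$ kernels. Suppose that $A_n=\nabla_1\nabla_2k_n(y,y)$ does not depend on $y$, and that $\|A_n\|\le2$ and $X_nA_nX_n^\top\preceq\Gamma K_n$ for $n<N$. Then, for every $\xi\ge2\sqrt\Gamma+1$,
\[
S_N-\xi I\preceq\Phi\,(S_0-\xi I)\,\Phi^\top,\qquad\Phi=W_{N-1}\cdots W_0 .
\]
In particular, $\Tr S_N\le\Tr S_0+\xi M$, and $S_0\preceq\xi I$ implies $S_N\preceq\xi I$.
\end{lemma}

\begin{proof}
We drop the index $n$. For $v\in\R^M$ and $w\in\R^d$, the reproducing property gives
\begin{equation}\label{eq:rep}
v^\top Rw=\Big\langle\sum_iv_ik(\cdot,X^i),\sum_jw\cdot\nabla_2k(\cdot,X^j)\Big\rangle_{\cH_0}\le M\sqrt{v^\top Kv}\,\sqrt{w^\top Aw}.
\end{equation}
For $w=X^\top Wv$ we have $w^\top Aw\le\Gamma v^\top WKWv\le\Gamma v^\top Kv$. Inequality \eqref{eq:rep} also yields $|R^\top v|^2\le2M^2v^\top Kv$. Expanding the square in \eqref{eq:linear}, we obtain
\[
|X_{n+1}^\top v|^2\le|X^\top Wv|^2+\gamma\big(2\sqrt\Gamma+2\gamma\big)v^\top Kv .
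\]
Since $\gamma K/M=I-W\preceq I-W^2$, this implies $S_{n+1}-\xi I\preceq W(S_n-\xi I)W$. Iterating proves the first claim. The others follow from it and $\|\Phi\|\le1$.
\end{proof}

\begin{theorem}\label{thm:budget}
Let $\pi=\cN(0,I_d)$ and consider a stable run. The weights $a$ and the unit vectors $u_l$ may be chosen arbitrarily at every step.
\begin{enumerate}
\item[(i)] If each $k_n$ has the form
\begin{equation}\label{eq:bilinear}
k(x,y)=\sum_la_l\Big[\kappa\big(u_l\cdot(x-y)\big)+(u_l\cdot x)(u_l\cdot y)\Big],
\end{equation}
then $\Tr S_N\le\Tr S_0+4M$ for every $N$. Moreover, $S_0\preceq4I$ implies $S_N\preceq4I$.
\item[(ii)] If each $k_n$ belongs to the mixture or product family of \eqref{eq:ridge}, and $|u_l\cdot X_n^i|\le\rho$ for all $i$, $l$ and $n<N$, then $\Tr S_N\le\Tr S_0+C(1+\rho)^{3/2}M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A=\sum_la_lu_lu_l^\top$, so that $\|A\|\le\Tr A=1$. In case (i), $A_n=2A$ and $K_n\succeq X_nAX_n^\top$. Lemma~\ref{lem:budget} applies with $\Gamma=2$ and $\xi=4$.

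In case (ii), $A_n=A$. A smooth cutoff gives a function $g$ with $g(t)=t$ on $[-\rho,\rho]$ and $\|g\|^2_\kappa\le C(1+\rho)^3$. Let $K^{(l)}$ be the Gram matrix of $\kappa_l$. The reproducing property gives $(v^\top X_nu_l)^2\le\|g\|_\kappa^2\,v^\top K^{(l)}v$. By the Schur product theorem, $\sum_la_lK^{(l)}\preceq eK_n$. Lemma~\ref{lem:budget} therefore applies with $\Gamma=C(1+\rho)^3$.
\end{proof}

\subsection{The threshold.}

For the kernels \eqref{eq:bilinear}, the upper and lower bounds meet without any assumption on where the particles travel.

\begin{theorem}\label{thm:threshold}
Let $\pi=\cN(0,I_d)$ and $\mu_0=\cN(0,\frac14I_d)$. Consider the mixture family with base kernels $\kappa(x_l-y_l)+x_ly_l$, $l=1,\dots,d$. Let $\Delta_l(n)$ be the Kolmogorov distance between the $l$-th marginal of $\mu_{X_n}$ and $\cN(0,1)$. There are absolute constants $\varepsilon_0,C>0$ with the following properties.
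\begin{enumerate}
\item[(i)] If $M\le d/24$, then with probability at least $1-e^{-d/50}$ over $X_0$, every stable run with kernels from this family satisfies
\[
\frac1d\sum_{l=1}^d\Delta_l(n)\ge\varepsilon_0\qquad\text{for all }n .
\]
\item[(ii)] If $\varepsilon\in(0,1)$, $M\ge Cd\varepsilon^{-3}$, $T\ge Cd\log(2d)\varepsilon^{-3}$ and $N\ge CT(Md+T)^4$, then with probability at least $1-2e^{-d}$ the run \eqref{eq:alg} with $\gamma=T/N$ is stable and satisfies
\[
\max_{l\le d}\frac1N\sum_{n<N}\Delta_l(n)\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The variable $4M\Tr S_0$ is $\chi^2$ distributed with $Md$ degrees of freedom. By Chernoff's bound, $\Tr S_0\le d/3$ with probability at least $1-e^{-Md/50}$. Theorem~\ref{thm:budget}(i) then gives $\Tr S_n\le d/2$ for all $n$. So at least $d/3$ marginals have second moment at most $3/4$. Such laws are at Kolmogorov distance at least some absolute $c>0$ from $\cN(0,1)$, because the second moment is lower semicontinuous under weak convergence. Take $\varepsilon_0=c/3$.

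(ii) We apply Proposition~\ref{prop:core} with $\cX_0=\cX=\{\|X\|^2\le4M\}$, $J=L=1$, $D=d$, $H=d\log2$, $\delta=e^{-d}$ and $P=C(Md+T)$. A standard Gaussian $M\times d$ matrix has norm greater than $\sqrt M+\sqrt d+t$ with probability at most $e^{-t^2/2}$ \cite[Theorem~II.13]{DS}. Since $M\ge d$, the choice $t=2\sqrt M$ gives $\mathbb P(X_0\notin\cX)\le e^{-2M}$.

On $\cX$ we have $\|K\|\le5M$. As $\gamma\le1/5$, each step from $\cX$ is stable, and it stays in $\cX$ by Theorem~\ref{thm:budget}(i). This is (a). Property (d) holds for all mixtures.

Lemma~\ref{lem:fixed} covers the Mat\'ern part of the kernel. For the bilinear part $k'(x,y)=x\cdot Ay$, with $A=\mathrm{diag}(a)$ and $\Sigma=X^\top X/M$, direct computation gives
\[
F_{k'}=XA(I-\Sigma),\qquad\KSD^2_{k'}=\sum_la_l|(I-\Sigma)e_l|^2,\qquad
\Div_\pi F_{k'}=M\,\KSD_{k'}^2-(d+1)\Tr(A\Sigma).
\]
Thus (c) holds with $c_*=5(d+1)$. Within distance one of $\cX$ we have $\|\Sigma\|\le9$ and $G\le9d$. There, $|F_{k'}|\le C\sqrt M$, $\|\nabla F_{k'}\|\le C$ and $|(I-\Sigma)e_l|\le8$, which gives (b).

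The proposition bounds the time-averaged squared KSD of each base kernel by $C(d/M+d\log(2d)/T)$. By linearity, the same bound holds for its Mat\'ern part. Lemma~\ref{lem:kolm} and Jensen's inequality complete the proof.
\end{proof}

\subsection{Product Laplace kernels.}

The experiments of \cite{MWWZ} include the kernels
\begin{equation}\label{eq:laplace}
k(x,y)=\exp\Big(-\sum_{m=1}^da_m|x_m-y_m|\Big),\qquad a_m=1/h_m .
\end{equation}
We interpret $\partial_{y_m}k$ as $a_m\sgn(x_m-y_m)k$, with $\sgn0=0$. These derivatives do not lie in the RKHS, so \eqref{eq:rep} is unavailable. Instead we show that spreading a coordinate uses up part of the Frobenius norm of the product of the matrices $W_n$. In this subsection, the $a_m\ge0$ need not sum to one.

\begin{lemma}\label{lem:cuts}
Let $K$ be the Gram matrix of \eqref{eq:laplace} on a configuration $X$ in $[-\rho,\rho]^d$, and suppose $\sum_ma_m\le B$. Then
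\[
\sum_ma_m(Xe_m)(Xe_m)^\top\preceq\Gamma K,\qquad\Gamma=\rho\,(1+B\rho)\min\{M,e^{B\rho}\}.
\]
Moreover, $x=Xe_m$ and $r=\max_i|x_i|$ satisfy $x^\top Kx\ge r^2(1-e^{-a_mr})$.
\end{lemma}

\begin{proof}
We may assume that $\Lambda=2\rho\sum_ma_m$ is positive. For each $m$, cut the cube by hyperplanes $\{y_m=t\}$, at the points $t$ of an independent Poisson process of intensity $a_m$. Two particles lie in the same cell with probability $K_{ij}$. Hence
\begin{equation}\label{eq:cells}
v^\top Kv=\E\sum_{\text{cells }\mathcal C}\Big(\sum_{X^i\in\mathcal C}v_i\Big)^2 .
\end{equation}
The number $\nu$ of cuts is Poisson with mean $\Lambda$, and at most $\min\{M,2^\nu\}$ cells are occupied. Given $\nu\ge1$, a uniformly chosen cut $(m,t)$ has density $a_m/\Lambda$, and $\sgn(X^i_m-t)$ is constant on each cell. The Cauchy--Schwarz inequality over the occupied cells gives
\[
v^\top Kv\ge\E\Big[\frac{\mathbf 1\{\nu\ge1\}}{\min\{M,2^\nu\}}\Big]\,\frac1\Lambda\sum_ma_m\int_{-\rho}^\rho\Big(\sum_iv_i\sgn(X^i_m-t)\Big)^2\dd t .
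\]
The expectation is at least
\[
\max\Big\{\frac{1-e^{-\Lambda}}M,\;e^{-\Lambda/2}-e^{-\Lambda}\Big\}\ge\frac{\Lambda}{(2+\Lambda)\min\{M,e^{\Lambda/2}\}} .
\]
Since $X^i_m=\frac12\int_{-\rho}^\rho\sgn(X^i_m-t)\dd t$, the integral is at least $\frac2\rho(v^\top Xe_m)^2$. This proves the first claim.

With probability $1-e^{-a_mr}$, a cut in coordinate $m$ separates zero from a given entry of $x$ of modulus $r$. All entries of $x$ in that particle's cell then have the same sign. The second claim follows from \eqref{eq:cells} with $v=x$.
\end{proof}

Let $s_m(n)=|X_ne_m|/\sqrt M$, which bounds the standard deviation of the $m$-th marginal.

\begin{theorem}\label{thm:laplace}
Let $\pi=\cN(0,I_d)$ and $B\ge1$. Run SVGD with steps $0\le\gamma_n\le\gamma\le1/(2B^2)$ and arbitrary kernels \eqref{eq:laplace} satisfying $\sum_m1/h_m\le B$. If $X_0,\dots,X_{N-1}$ lie in $[-\rho,\rho]^d$, then
\begin{equation}\label{eq:cubic}
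\sum_{m=1}^d\big(s_m(N)-s_m(0)-\gamma B\big)_+^3\le\frac32\,M\rho\,(1+B\rho)\min\{M,e^{B\rho}\}.
\end{equation}
If $\max_ms_m(0)\le3M$, the left-hand side is at most $18BM^5$, with no assumption on the later positions.
\end{theorem}

\begin{proof}
Let $a^n$ be the inverse bandwidths at step $n$, and let $\Gamma$ be as in Lemma~\ref{lem:cuts}. Put $\Phi_N=I$, $\Phi_n=\Phi_{n+1}W_n$ and $y_m^n=|\Phi_nX_ne_m|/\sqrt M$. Then $y^0_m\le s_m(0)$ and $y^N_m=s_m(N)$. The entries of $R_ne_m$ are at most $Ma_m^n$ in modulus, so \eqref{eq:linear} gives
\[
y_m^{n+1}\le y_m^n+\gamma_na_m^n .
\]
Let $\phi_m(y)=(y-s_m(0)-\gamma B)_+^3$. Since $\gamma_na^n_m\le\gamma B$, the mean value theorem yields
\[
\phi_m(y_m^{n+1})-\phi_m(y_m^n)\le3\gamma_na_m^n(y_m^n)^2 .
\]
On the other hand, $1-(1-t)^2\ge2t(1-t)^2$ on $[0,1]$ implies $I-W_n^2\succeq\frac{2\gamma_n}MW_nK_nW_n$. By Lemma~\ref{lem:cuts},
\[
|\Phi_{n+1}|^2-|\Phi_n|^2\ge\frac{2\gamma_n}M\Tr(\Phi_nK_n\Phi_n^\top)\ge\frac2\Gamma\sum_m\gamma_na_m^n(y_m^n)^2 .
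\]
The left-hand sides sum to at most $|I|^2=M$. As $\phi_m(y^0_m)=0$, this proves \eqref{eq:cubic}.

It remains to bound $\rho$. Fix $m$ and $n$, and write $x=X_ne_m$, $x^+=X_{n+1}e_m$, $a=a_m^n$, $r=\max_i|x_i|$ and $q=ar/(1+ar)$. We have $|R_ne_m|^2\le M^3a^2$ and $|K_nx|^2\le Mx^\top K_nx$. Since $\gamma_n\le1/2$,
\[
|x^+|^2-|x|^2\le\frac{\gamma_n}M\big(2x^\top R_ne_m-x^\top K_nx+2\gamma M^2a^2\big).
\]
From $te^{-t}\le t/(1+t)$ we get
\[
2x^\top R_ne_m=\sum_{i,j}(K_n)_{ij}\,a|x_i-x_j|\le2M^2q .
\]
Lemma~\ref{lem:cuts} gives $x^\top K_nx\ge r^2q$. For $r\ge1$ we also have $\gamma a^2=q\gamma a(a+1/r)\le q$. Hence $|x^+|\le|x|$ whenever $r\ge2M$. Otherwise, $|x^+|\le|x|+\gamma B\sqrt M\le3M^{3/2}$.

By induction, every column of every $X_n$ has norm at most $3M^{3/2}$. Inserting $\rho=3M^{3/2}$ in \eqref{eq:cubic} gives the bound $18BM^5$.
\end{proof}

By the inequalities of Minkowski and H\"older, \eqref{eq:cubic} implies
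\[
\sqrt{\Tr S_N/d}\le\sqrt{\Tr S_0/d}+\gamma B+\Big(\frac{3\Gamma M}{2d}\Big)^{1/3}.
\]
Suppose that $B$ is fixed and that $\rho=O(\sqrt{\log d})$, which is the range of $M\le d$ exact samples. Then $\Gamma=d^{o(1)}$. With small steps and an underdispersed start, any bandwidth rule of this kind needs $M\ge d^{1-o(1)}$ to reach the correct variance. Without the condition on $\rho$, it still needs $M$ of order at least $d^{1/5}$.

\section{Limitations and outlook}

Our upper bounds are averages over the run, and Remark~\ref{rem:order} shows that this cannot be avoided uniformly in the set of base kernels. The number of iterations is polynomial, but we have not optimized it. The proof uses $C^2$ kernels and the normalized parameterization $a(\theta)$. It does not cover unconstrained ascent on the bandwidths of \eqref{eq:laplace}. Theorem~\ref{thm:upper} needs no convexity, but our passage from the KSD to marginals requires strong convexity and splitting directions.

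The lower bounds concern the standard Gaussian target, scalar kernels and scalar step sizes. They limit the variance that a run can add, so they force failure only from an underdispersed start. They do not apply to coordinatewise AdaGrad, or to variants that use a different kernel for each output direction \cite{Zhuo,Gong}. For the bounded kernels of Theorems~\ref{thm:budget}(ii) and~\ref{thm:laplace}, we do not know whether a rule could beat the nearly linear bound by sending a few particles far into the tails.

\end{document}
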